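# The price of one hidden layer in localized deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep nets of Chui, Lin and Zhou learn by averaging over the cells of a $d$-dimensional grid, and each cell is detected by two Heaviside layers. It has been known since 1994 that a single hidden layer cannot do this. We determine how close a single layer can come, up to logarithmic factors and with no restriction on the weights. With $n$ neurons and activation $t_+^k$, the best $L^p$ error for one cell, $1\le p\le2$, has order $n^{-d/(p\beta)}$, where $\beta=d-1+(2/p-1)/(k+1)$. For Heaviside neurons in $L^1$ this is $1/n$ in every dimension. For the whole estimator on a grid of mesh $1/q$, the worst-case $L^2$ error is $(q^d/n)^{1/2}$ up to $n=q^{d^2}$, and $(q^{2d-1}/n)^{d/(2d-2)}$ afterwards. We also find the exponent of every fixed Heaviside net of any depth.

## 1. Introduction

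The practical success of deep learning has made it important to know what an additional hidden layer is worth. One of the oldest answers in approximation theory is localization. Chui, Li and Mhaskar [5] showed that in dimension $d\ge2$, Heaviside nets with two hidden layers provide localized approximation, and that nets with one hidden layer, called shallow nets, do not.

Chui, Lin and Zhou [7] turned this property into a learning scheme. Their first hidden layer computes charts of a $d$-dimensional manifold. Two Heaviside layers then detect the cells of a grid in each chart, and the output averages the labels in a cell. The estimator attains the optimal learning rate, and the failure of shallow nets to localize is the reason given for its depth.

That reason is qualitative. Shallow nets are dense in $L^p$, so the two Heaviside layers can be replaced by a single wide layer at any prescribed accuracy. We ask how wide this layer has to be, first for one cell and then for the whole estimator.

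Both questions have sharp answers. To imitate one cell in $L^1$ with small relative error, a shallow Heaviside net needs about as many neurons as there are cells in the entire grid. From then on its error decays like $1/n$, whatever the dimension. To imitate every output of the estimator in $L^2$ within $\varepsilon$, it needs about $\varepsilon^{-2}$ neurons per cell, until $\varepsilon$ is very small. The upper bounds come from placing the neurons on a lattice. The lower bounds hold for arbitrary weights, including large ones that nearly cancel.

Section 2 constructs the shallow nets, and Section 3 states the rates. Section 4 compares them with earlier work. The proofs occupy Section 5.

## 2. Construction of Shallow Nets

Throughout, $d\ge2$, $k\ge0$ is an integer, $1\le p\le2$ and $\Omega=(-1,1)^d$. Let $\sigma_0=I_{[0,\infty)}$ and $\sigma_k(t)=t_+^k$ for $k\ge1$. Put
$$
\mathcal S_n=\Big\{\sum_{i=1}^n a_i\sigma_k(\theta_i\cdot x-b_i):\ a_i,b_i\in\mathbb R,\ \theta_i\in\mathbb R^d\Big\},\qquad
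\mathcal E_n(f)_p=\inf_{N\in\mathcal S_n}\|f-N\|_{L^p(\Omega)} .
$$
The positive constants $c,C$ are independent of the number of neurons and of the mesh, and $X\lesssim Y$ means $X\le CY$.

### 2.1 Localized approximation and local averages

Let $\mathcal A_q$ consist of the $(2q)^d$ cubes of side $1/q$ that tile $[-1,1]^d$. For $A=\prod_l[a_l,b_l]\in\mathcal A_q$, the localizing net of [5, 7] is
$$
I_A(x)=\sigma_0\Big(\sum_{l=1}^d\sigma_0(x_l-a_l)+\sum_{l=1}^d\sigma_0(b_l-x_l)-2d+\tfrac12\Big).
$$
In the coordinates of one chart, the local averages of labels in $[-1,1]$ range over
$$
\mathcal H_q=\Big\{\sum_{A\in\mathcal A_q}c_AI_A:\ |c_A|\le1\Big\}.
$$
The charts in [7] are bi-Lipschitz maps of geodesic balls onto $[-1,1]^d$. Hence $\mathcal E_n(f)_p$ is, up to constants, the error on such a ball when the chart layer is kept and the two Heaviside layers are merged.

### 2.2 Dyadic decomposition

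Write $x=(t,z)\in\mathbb R^{d-1}\times\mathbb R$, $e(s)=e^{2\pi is}$ and $\hat g(\xi)=\int g(x)e(-\xi\cdot x)\,dx$. Put $W(y)=\exp(-c|y|^{1/2})$, where $c$ may decrease from line to line.

Let $\mathcal G$ be the Gevrey class of compactly supported functions with $|\partial^\alpha g|\le C^{|\alpha|+1}(\alpha!)^2$. It contains cutoff functions. It is preserved by products, analytic factors and analytic changes of variables, and its members satisfy $|\hat g|\lesssim W$ [17, Chapter 1].

For large $n$ put $R=(\log n)^3$. A quantity is *negligible* if it is $O(n^{-\kappa})$ for every $\kappa$. Thus $n^CW(R)$ is negligible.

Fix an even $\vartheta\in\mathcal G$ with $I_{[-1,1]}\le\vartheta\le I_{[-2,2]}$, and set
$$
\eta(\xi)=\vartheta(\xi)-\vartheta(2\xi),\qquad \hat\psi(\xi)=\frac{\eta(\xi)}{\pi i\xi},\qquad B(x)=\prod_{l=1}^d\psi(x_l).
$$
Then $\eta\ge0$ is supported in $\frac12\le|\xi|\le2$. Also $\psi(s)=F(s)-F(s/2)$, where $F=\operatorname{sgn}*\check\vartheta$ satisfies $|F(s)|\lesssim|s|$ and $|F-\operatorname{sgn}|\lesssim W$.

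Let $J=\lceil6\log_2n\rceil$ and $\mathcal D=\{2^{-J},2^{-J+1},\dots,2^J\}^d$, and write $\lambda x=(\lambda_lx_l)_l$. Telescoping in each coordinate gives
$$
\Big\|\prod_{l=1}^d\operatorname{sgn}x_l-\sum_{\lambda\in\mathcal D}B(\lambda x)\Big\|_{L^2([-2,2]^d)}\lesssim n^{-3}. \tag{1}
$$
There are only $O(\log^dn)$ terms. The task is therefore to approximate the single function $B$ on boxes of every shape.

### 2.3 Lattice nets

Let $Q=\prod_l[-L_l,L_l]$, where $n^{-C}\le L_l\le L_d\le n^C$. Put
$$
\bar L_l=\max(1,L_l),\qquad L=\bar L_d,\qquad V=\prod_{l=1}^d\bar L_l,\qquad \Lambda_l=8\bar L_l+2R .
$$
Note that $L\ge V^{1/d}$. Consider $g=\sum_{v=1}^Mc_vB(\cdot-x_v)$ with real $c_v$, $\sum|c_v|\lesssim n$ and $x_v=(t_v,z_v)\in Q$. Define
$$
\tilde a(w,\zeta)=(2\pi i\zeta)^{k+1}|\zeta|^{d-1}\hat g(\zeta w,\zeta),\qquad a(w,b)=\int\tilde a(w,\zeta)e(\zeta b)\,d\zeta .
$$
The function $a$ is real, vanishes for $\|w\|_\infty>4$, and is bounded by $C\sum_v|c_v|W(b-z_v-w\cdot t_v)$. For $4\le K\le4n$ define
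$$
N_g(t,z)=\frac1{k!\,K\prod_{l<d}\Lambda_l}\sum_{w,b}a(w,b)\,\sigma_k(z+w\cdot t-b). \tag{2}
$$
Here $w$ runs over $\prod_{l<d}\Lambda_l^{-1}\mathbb Z$, and $b$ runs over the points of $K^{-1}\mathbb Z$ within distance $R$ of some $z_v+w\cdot t_v$.

**Proposition 1.** *The net $N_g$ has at most $CR^dK(V/L)\min(M,L)$ neurons. For $g=B$,*
$$
\Big(\frac1{|Q|}\int_Q|B-N_B|^p\Big)^{1/p}\lesssim R^2K^{-k-1}L^{2/p-1}V^{-1/p}. \tag{3}
$$
*For general $g$, up to a negligible term,*
$$
\|g-N_g\|_{L^2(Q)}\lesssim RK^{-1}\|g\|_{L^2(\mathbb R^d)} . \tag{4}
$$

Because the parameters form a lattice, the errors of the individual neurons add up on a small set and cancel elsewhere. This is the source of the gain for $p<2$.

## 3. Approximation Rate Analysis

For $r\ge2$ put
$$
\beta_r=r-1+\frac{2/p-1}{k+1},\qquad \gamma_r=\frac r{p\beta_r}.
$$
We write $X\approx Y$ if $c(\log n)^{-C}Y\le X\le C(\log n)^CY$ for $n\ge3$. The first theorem concerns one cell.

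**Theorem 1.** *Let $A\in\mathcal A_q$ be contained in $[-\frac12,\frac12]^d$. For $n\ge3$,*
$$
c\min\{q^{-d/p},\,n^{-\gamma_d}(\log n)^{-C}\}\le\mathcal E_n(I_A)_p\le\min\{q^{-d/p},\,Cn^{-\gamma_d}(\log n)^{C}\}.
$$
*The upper bound holds for every $A\in\mathcal A_q$.*

Since $\|I_A\|_p=q^{-d/p}$, a small fixed relative error requires $q^{\beta_d}$ neurons, up to logarithms. The deep net uses $2d+1$. For the two activations of [7] and for the rectifier, the exponent $\gamma_d$ is as follows.

| | $\sigma_0$ | $\sigma_1$ | $\sigma_2$ |
|---|---|---|---|
| $p=1$ | $1$ | $\frac{2d}{2d-1}$ | $\frac{3d}{3d-2}$ |
| $p=2$ | $\frac d{2d-2}$ | $\frac d{2d-2}$ | $\frac d{2d-2}$ |

Different cells may share neurons, so Theorem 1 does not determine the cost of the whole estimator. The second theorem does so in the norm used for regression.

**Theorem 2.** *For every $k\ge0$,*
$$
\sup_{f\in\mathcal H_q}\mathcal E_n(f)_2\approx
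\begin{cases}(q^d/n)^{1/2},& q^d\le n\le q^{d^2},\\[2pt] (q^{2d-1}/n)^{d/(2d-2)},& n\ge q^{d^2}.\end{cases}
$$

The lower bound is proved with independent random signs as cell values.

The output of a Heaviside net of any depth is a polynomial in the outputs of its first layer. Define the *order* of such a function $f$ as the least $r$ for which $f$ is, almost everywhere on $\Omega$, a linear combination of products of at most $r$ neurons $\sigma_0(\theta\cdot x-b)$. Order at most one means that $f$ is already a shallow Heaviside net.

**Theorem 3.** *Let $f$ be computed by a Heaviside net of any depth. Its order $r$ is at most $d$. If $r\ge2$, then $\mathcal E_n(f)_p\approx n^{-\gamma_r}$, with constants depending on $f$.*

In particular, for $k=0$ and $p=1$, a deep Heaviside net either equals a shallow one or has best error $\approx1/n$, regardless of depth and dimension.

## 4. Related Work and Discussions

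The impossibility result of [5] gives no rate. Its sequel [6] bounds the size of shallow nets that approximate Sobolev classes under a spline-like localization requirement. The functions computed by deep Heaviside nets are described in [10], and their approximation power is studied in [11]. We know of no earlier matching bounds for the shallow approximation of a cube or of $\mathcal H_q$.

General approximation theorems give slower rates. The Sobolev bounds of [15, 16] give only the exponent $1/(2d)$ for a cube in $L^2$. For $k=0$, applying Makovoz's theorem [14] to the terms of (1) gives $\frac12+\frac1{2d}$, which is optimal for the unit ball of the variation space [19]. The true exponent is larger: it is $\frac12+\frac1{2d-2}$ in $L^2$ and $1$ in $L^1$.

The integral discretized in (2) is the Radon, or ridgelet, representation [3]. Exact quadrature in the directions, followed by spline approximation of the profiles, goes back to Petrushev [16]. The cancellation behind (3) is akin to the small average lattice-point discrepancy of polyhedra [1].

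Our lower bounds start from the observation of Eldan and Shamir [9] that a shallow net occupies few directions in frequency space. It was applied to the maximum function in [18], under a bound on the weights. For radial functions, the role of the exponent $d-1$ in ridge approximation is known from [12]. Counting directions accounts for the term $d-1$ in $\beta_d$. The remaining term comes from a further fact: the neurons that build a corner leave a high-frequency residue far away from it.

Three smaller ideas are also borrowed. Lemma 1 separates $n$ points by a random projection, as in [4]. Lemma 2 uses the Neumann series familiar from signal recovery [8]. The order is the Varchenko–Gelfand degree [20], and the flipping of cones in the proof of Theorem 3 is that of Lawrence and Varchenko (see [13]).

We have not determined the logarithmic factors, the rates for $p>2$, or the analogue of Theorem 2 for $p<2$. Removing the chart layer as well would produce cells with curved faces, which are not treated here.

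## 5. Proofs of the main results

We prove Proposition 1 and four lemmas before turning to the theorems. The ball of radius $L$ about the origin is denoted by $\mathbb B_L$.

**Proof of Proposition 1.** There are $O(R^{d-1}V/L)$ values of $w$ with $\|w\|_\infty\le4$, each with $O(KR\min(M,L))$ values of $b$. This gives the count. Extending the sum (2) to all $b\in K^{-1}\mathbb Z$ changes it negligibly on $Q$. Call the extended sum $N^*$.

*Step 1: Poisson summation.* The measure $K^{-1}\sum_ba(w,b)\delta_b$ has Fourier transform $\sum_{\nu\in K\mathbb Z}\tilde a(w,\cdot-\nu)$. This vanishes near $0$, so all moments of the measure vanish. Hence the profile
$$
s\mapsto\frac1{k!\,K}\sum_ba(w,b)\sigma_k(s-b)
$$
decays at both ends, and it is $O(W(s))$ when $g=B$. Its Fourier transform is that of the measure divided by $(2\pi i\xi)^{k+1}$.

Poisson summation in $w$ now gives $N^*=\sum_{\nu\in K\mathbb Z}N_\nu$, where
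$$
N_\nu(t,z)=\int\sum_{\mu\in\prod_{l<d}\Lambda_l\mathbb Z}\Theta\big((\zeta+\nu)t-\mu,\zeta\big)\frac{e((\zeta+\nu)z)}{(2\pi i(\zeta+\nu))^{k+1}}\,d\zeta,
\qquad \Theta(y,\zeta)=\int\tilde a(w,\zeta)e(y\cdot w)\,dw .
$$
Here $\frac12\le|\zeta|\le2$ and $|\Theta(y,\zeta)|\lesssim\sum_v|c_v|W(y-\zeta t_v)$.

The term $\nu=0$, $\mu=0$ equals $g$ by Fourier inversion. The terms $\nu=0$, $\mu\neq0$ have negligible sum on $Q$, because $|\zeta(t-t_v)_l|\le\Lambda_l/2$ and $\Lambda_l\ge2R$. By Plancherel's theorem in $z$, the terms with $|\nu|>\exp(\log^2n)$ have negligible sum in $L^2(Q)$. Over the remaining $\nu\ne0$,
$$
\sum|\nu|^{-k-1}\lesssim RK^{-k-1}. \tag{5}
$$

*Step 2: The $L^2$ estimate.* On the period box $|y_l|\le\Lambda_l/2$, the sum $\sum_\mu\Theta(y-\mu,\zeta)$ differs negligibly from $\Theta(y,\zeta)$. The substitution $y=(\zeta+\nu)t$ has Jacobian $|\zeta+\nu|^{d-1}$ and maps the range of $t$ into $O(|\zeta+\nu|^{d-1})$ period boxes. Plancherel's theorem therefore gives, up to negligible terms,
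$$
|\nu|^{k+1}\|N_\nu\|_{L^2(Q)}\lesssim\|\Theta\|_2\lesssim\|g\|_2 .
$$
Together with (5), this proves (4).

*Step 3: The $L^p$ estimate.* For $g=B$ we have $|N_\nu|\lesssim|\nu|^{-k-1}D(t)$, where
$$
D(t)=\int_{-2}^2\prod_{l<d}\sum_{i\in\mathbb Z}W\big((\zeta+\nu)t_l-i\Lambda_l\big)\,d\zeta .
$$
Each factor is bounded. Since $|\zeta+\nu|\ge2$, its mean over $|t_l|\le L_l$ is $O(1/\bar L_l)$. Thus $D$ has mean $O(L/V)$. Since $4|t_l|\le\Lambda_l$, the integral of the $l$-th factor in $\zeta$ is $O(1/|t_l|)$. Thus $D(t)\lesssim(1+|t|)^{-1}$.

Both $B$ and $N^*$ are negligible outside $Q_0=\{|z|\le4\|t\|_1+R\}$, by the decay of the profiles. For fixed $t$, this set contains a proportion $O(R(1+|t|)/L)$ of the values of $z$. As $1\le p\le2$ and $1+|t|\lesssim L$,
$$
\frac1{|Q|}\int_{Q\cap Q_0}D^p\lesssim\frac RL\operatorname{mean}\big((1+|t|)^{2-p}D\big)\lesssim\frac{RL^{2-p}}V .
$$
Together with (5), this proves (3). $\square$

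The first lemma removes the need for a bound on the weights. Let $\mathcal R\Phi(\theta,b)$ be the integral of $\Phi$ over the hyperplane $\theta\cdot x=b$, where $|\theta|=1$.

**Lemma 1.** *Let $N\in\mathcal S_n$ and $0<\varrho<1$, and let $\Phi$ be smooth and supported in $\overline{\mathbb B}_{1/2}$. Let $P\subset S^{d-1}\times\mathbb R$ be the $\varrho$-neighborhood of the pairs $(\theta,b)$, $|b|\le1$, that describe hyperplanes of neurons of $N$. Then*
$$
\Big|\int N\,\partial_z^{k+1}\Phi\Big|\lesssim(n/\varrho)^C\,\|N\|_{L^1(\mathbb B_1)}\,\|\mathcal R\Phi\|_{C^{k+2}(P)} .
$$

**Proof.** *Step 1: Reduction.* Normalize so that $\|N\|_{L^1(\mathbb B_1)}=1$ and $|\theta_i|=1$. Constant neurons contribute nothing. The integral equals $\sum_ia_iG(\theta_i,b_i)$, where $G$ is $k!(-\theta_d)^{k+1}\mathcal R\Phi$ times an even cutoff supported in $P$. So it suffices to prove
$$
\Big|\sum_ia_iG(\theta_i,b_i)\Big|\lesssim n^C\|G\|_{C^{k+2}}
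$$
whenever $G(-\theta,-b)=(-1)^{k+1}G(\theta,b)$ and $G=0$ for $|b|\ge\frac12$.

By an even partition of unity and a rotation, assume that $G$ vanishes unless $\theta$ is within $\frac1{10}$ of $\pm(0,\dots,0,1)$. The function $\sigma_k(-s)-(-1)^{k+1}\sigma_k(s)$ is a polynomial almost everywhere. So we may reorient the neurons that depend on $z$, and merge equal ones, to write them as $c_i\sigma_k(z+w_i\cdot t-b_i')$ with distinct points $p_i=(w_i,b_i')$.

The sum becomes $\sum_ic_ig(p_i)$, where $g=\theta_d^{-k}G$ in the new coordinates. We have $\|g\|_{C^{k+2}}\lesssim\|G\|_{C^{k+2}}$, and we may assume $\|g\|_{C^{k+2}}=1$.

*Step 2: Good lines.* For $|t|\le\frac1{10}$ put $\pi_t(w,b)=b-w\cdot t$. Then $|\pi_t|\le0.6$ on the $\frac1{100}$-neighborhood $U$ of $\operatorname{supp}g$. For $\varphi$ supported in $(-\frac34,\frac34)$, integration by parts gives
$$
\Big|\sum_ic_i\varphi(\pi_tp_i)\Big|\le\|\varphi^{(k+1)}\|_\infty\int_{-3/4}^{3/4}|N(t,z)|\,dz . \tag{6}
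$$
For a nonzero vector $u$, the proportion of $t$ with $|\pi_tu|<\varepsilon|u|$ is $O(\varepsilon)$. Hence there is a set $T$, filling half of the ball $|t|\le\frac1{10}$, on which the integral in (6) is $O(1)$ and
$$
|\pi_t(p_i-p_j)|\ge cn^{-2}|p_i-p_j|\quad\text{for all }i,j .
$$

*Step 3: Moments of clusters.* Let $h\le h_0=1/(100n)$. Join two points $p_i$ when their distance is at most $h$, and call the connected components $h$-clusters. Each has diameter at most $nh$. Choose a base point $p_{\mathcal C}$ in each cluster $\mathcal C$.

Let $\mathcal C\subset U$, $t\in T$ and $0\le l\le k+1$. Apply (6) to $(z-\pi_tp_{\mathcal C})^l$ times a cutoff at scale $ch/n^2$ that equals $1$ on $\pi_t\mathcal C$ and $0$ at the other projections. This gives
$$
\Big|\sum_{p_i\in\mathcal C}c_i\big(\pi_t(p_i-p_{\mathcal C})\big)^l\Big|\lesssim n^Ch^{l-k-1}.
$$
The sum is a polynomial in $t$ of degree at most $k+1$. By the Remez inequality [2], its coefficients are bounded by a constant times its supremum on any set filling half of the ball. These coefficients are nonzero multiples of the moments of order $l$. Therefore
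$$
\Big|\sum_{p_i\in\mathcal C}c_i(p_i-p_{\mathcal C})^\alpha\Big|\lesssim n^Ch^{|\alpha|-k-1},\qquad|\alpha|\le k+1. \tag{7}
$$

*Step 4: Summation over scales.* Let $g_{\mathcal C}$ be the Taylor polynomial of $g$ of degree $k+1$ at $p_{\mathcal C}$. Put $S(h)=\sum_{\mathcal C}\sum_{p_i\in\mathcal C}c_ig_{\mathcal C}(p_i)$, summed over the $h$-clusters. By (7), $|S(h_0)|\lesssim n^C$.

Let $\mathcal C'$ be an $h/2$-cluster inside an $h$-cluster $\mathcal C$. The coefficient of $(p-p_{\mathcal C'})^\alpha$ in $g_{\mathcal C}-g_{\mathcal C'}$ is $O((nh)^{k+2-|\alpha|})$, and it vanishes unless $\mathcal C\subset U$. So (7) gives $|S(h)-S(h/2)|\lesssim n^Ch$. For small $h$ we have $S(h)=\sum_ic_ig(p_i)$. Summing over $h=h_0,h_0/2,\dots$ proves the lemma. $\square$

Define $\varphi_0$ by $\hat\varphi_0=\eta I_{(0,\infty)}$. Near a finite set, $\varphi_0$ can be reproduced using high frequencies alone.

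**Lemma 2.** *There is a constant $C_1$ with the following property. Let $Z\subset\mathbb R$ be finite and nonempty, $R\ge1$ and $\tau=C_1|Z|R$. Then some function $\varphi_1$ equals $\varphi_0$ within distance $1/\tau$ of $Z$, has $\hat\varphi_1=0$ on $(-R,R)$, and satisfies $|\varphi_1^{(l)}|\le C_l\tau^lW$ for all $l\ge0$.*

**Proof.** Fix the constant in $W$ so that $\varphi_0$, $\check\vartheta$ and their derivatives are $O(W)$. Choose $0\le\omega\le1$ equal to $1$ within $1/\tau$ of $Z$, supported within $3/\tau$ of $Z$, and with $|\omega^{(l)}|\le C_l\tau^l$. Let $\Gamma$ be the Fourier multiplier $\vartheta(\cdot/R)$, and put $\|g\|=\sup|g|/W$. Since $W(s)W(s')\le W(s+s')$,
$$
\|(\Gamma(\omega g))^{(l)}\|\le C_lR^{l+1}\frac{|Z|}\tau\|g\| .
$$
For large $C_1$, the map $g\mapsto\Gamma(\omega g)$ thus has norm at most $\frac12$. Solve $g=\varphi_0+\Gamma(\omega g)$. Then $\|g^{(l)}\|\le C_lR^l$, and $\varphi_1=\omega g-\Gamma(\omega g)$ has the three properties. $\square$

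In the lower bounds the large parameter is a radius $L$. There we put $R=(\log L)^3$ and $\delta=R/L$, and "negligible" refers to $L$. Let $\chi(x)=\vartheta(4|x|/L)$.

Fix a nonnegative $m\in\mathcal G$ of integral one, supported in the unit ball of $\mathbb R^{d-1}$. Let $w_j$ run over the points of $5\delta\mathbb Z^{d-1}$ with $|w_j|\le\frac12$. Their number is comparable to $\delta^{1-d}$. Put $m_j(w)=m((w-w_j)/\delta)$.

For $|y|\le1/\delta$ and a Schwartz function $\varphi$ with $\hat\varphi=0$ on $(-\frac12,\frac12)$, define the Schwartz functions $\Psi$ and $u_{j,y}[\varphi]$ by
$$
\hat\Psi(\zeta w,\zeta)=m_j(w)\,\hat\varphi(\zeta)\,e\big(-\zeta(w-w_j)\cdot y\big),\qquad u_{j,y}[\varphi]=\partial_z^{k+1}\Psi . \tag{8}
$$
Given $N\in\mathcal S_n$, let $n_j$ count its hyperplanes $z+w\cdot t=b$ with $|w-w_j|\le2\delta$. Let $Z_{j,y}$ be the set of the corresponding numbers $b-(w-w_j)\cdot y$. Note that $\sum_jn_j\le n$.

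**Lemma 3.** *Let $|f|\le C$, $N\in\mathcal S_n$ and $E=\chi(N-f)$. Suppose that $n$, $\tau\ge1$ and $\|N\|_{L^1(\mathbb B_L)}$ are at most $L^C$. Suppose that $|\varphi^{(l)}(s)|\le C_l\tau^lW(s-s_*)$ for all $l$, where $|s_*|\le L/10$. If $\varphi,\dots,\varphi^{(k+2)}$ are negligible within $1/\tau$ of $Z_{j,y}$, then $\int(f+E)\,u_{j,y}[\varphi]$ is negligible.*

**Proof.** Define $\kappa$ by $\hat\kappa(\zeta w,\zeta)=m(w)\eta(\zeta)$, and put
$$
\kappa_{j,\lambda}(t,z)=\lambda(\delta\lambda)^{d-1}\kappa\big(\delta\lambda t,\lambda(z+w_j\cdot t)\big),\qquad x(s)=(y,\,s-w_j\cdot y).
$$
The Fourier transform of $\kappa_{j,\lambda}$ at $(\zeta w,\zeta)$ is $m_j(w)\eta(\zeta/\lambda)$. Hence
$$
\Psi(x)=\sum_{\lambda=1/2,1,2,4,\dots}\int\kappa_{j,\lambda}(x-x(s))\,\varphi(s)\,ds . \tag{9}
$$
Since $\zeta^{-l}\hat\kappa\in\mathcal G$, we may integrate by parts $l$ times in $s$. For every $l$, a derivative of order $i$ of the $\lambda$-th term is then at most
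$$
C_{i,l}\,\lambda^{i+d}(\tau/\lambda)^l\,W(\delta\lambda(t-y))\,W(z+w_j\cdot t-s_*). \tag{10}
$$
If $|x|\ge L/4$, then $|t-y|\ge c|x|$ or $|z+w_j\cdot t-s_*|\ge c|x|$. So on this region every derivative of $\Psi$, multiplied by any power of $|x|$, is negligible. It follows that $\int(f+E)u_{j,y}[\varphi]$ differs negligibly from $\int N\partial_z^{k+1}(\chi\Psi)$, and that $\mathcal R(\chi\Psi)-\mathcal R\Psi$ is negligible in $C^{k+2}$.

By the Fourier slice theorem,
$$
\int\Psi(t,b-w\cdot t)\,dt=m_j(w)\,\varphi\big(b-(w-w_j)\cdot y\big).
$$
This function and its derivatives up to order $k+2$ are negligible near every hyperplane of $N$. Rescale $\mathbb B_L$ to $\mathbb B_1$ and apply Lemma 1, with $\varrho$ a sufficiently high fixed power of $1/L$. $\square$

Call $f=\sum_vf_v(\cdot-x_v)$ a *corner function* if the following hold.

- There are at most $2^d$ terms, and the $f_v$ are fixed bounded functions.
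- $\hat f_v(\zeta w,\zeta)=\zeta^{-d}h_v(w)$ for $\zeta\ne0$ and $|w|<2$, where each $h_v$ is real analytic and $h_0$ has no zeros.
- $x_0=0$, and the other points $x_v=(t_v,z_v)$ satisfy $|z_v+w\cdot t_v|\ge s_0$ for $|w|\le1$.

Here $s_0$ is a large constant, chosen below. Constants may depend on the $f_v$ but not on the $x_v$. Parseval's identity gives
$$
\int f\,u_{j,y}[\varphi]=\sum_v\iint\frac{(2\pi i\zeta)^{k+1}|\zeta|^{d-1}}{(-\zeta)^d}\,\hat\varphi(\zeta)\,m_j(w)h_v(w)\,e\big(\zeta(z_v+w\cdot t_v-(w-w_j)\cdot y)\big)\,dw\,d\zeta . \tag{11}
$$
Take $\varphi=\varphi_0(\cdot-s)$. Integrating first in $\zeta$ bounds the $v$-th term by
$$
C\int m_j(w)\,W\big(z_v+w\cdot t_v-(w-w_j)\cdot y-s\big)\,dw . \tag{12}
$$
Let $|s|\le c_1$ and $|y|\le c_1/\delta$, with $c_1$ small and $L$ large. The integrand for $v=0$ then has nearly constant argument, so this term has modulus at least $2c_2\delta^{d-1}$ for some $c_2>0$. By (12), the other terms are $O(\delta^{d-1}W(s_0))$. Choosing $s_0$ large, we obtain
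$$
\Big|\int f\,u_{j,y}[\varphi_0(\cdot-s)]\Big|\ge c_2\delta^{d-1}\qquad(|s|\le c_1,\ |y|\le c_1/\delta). \tag{13}
$$

**Lemma 4.** *There is $c_0>0$ with the following property for all large $L$. If $f$ is a corner function, $N\in\mathcal S_n$ and $\|N-f\|_{L^p(\mathbb B_L)}\le c_0$, then $n\ge L^{\beta_d}(\log L)^{-C}$.*

**Proof.** Since $\beta_d\le d$, we may assume $n\le L^d$. Put $E=\chi(N-f)$, so that $\|E\|_p\le c_0$, and let $p'$ be the conjugate exponent.

*Step 1: Low frequencies of the error.* Let $\alpha_j$ be the integral of $|\hat E|$ over $\{(\zeta w,\zeta):|\zeta|\le2,\ |w-w_j|\le\delta\}$. By (8) and the Hausdorff–Young inequality,
$$
\Big|\int E\,u_{j,y}[\varphi_0]\Big|\lesssim\alpha_j,\qquad\sum_j\alpha_j\lesssim\|\hat E\|_{p'}\le c_0 . \tag{14}
$$

*Step 2: High frequencies of the error, far from the corner.* For small $c_3>0$, the set
$$
Y=\{y:\ |y|\le c_1/\delta,\ \ |y-t_v|\ge c_3/\delta\text{ for all }v\}
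$$
has measure comparable to $\delta^{1-d}$. Put $\Pi_j=\{(t,z):t\in Y,\ |z+w_j\cdot t|\le R\}$ and
$$
E_{j,\lambda}(x')=\int E(x)\kappa_{j,\lambda}(x-x')\,dx,\qquad \alpha_j'=\sum_{R/2\le\lambda\le L^{d+2}}\int_{\Pi_j}|E_{j,\lambda}| ,
$$
where $\lambda$ is dyadic. We claim that
$$
\sum_j\alpha_j'\lesssim R^2\delta^{2/p-d}. \tag{15}
$$
For fixed $\lambda$ we have $\sum_j\int_{\Pi_j}|E_{j,\lambda}|=\int EU$, where $U=\sum_j\kappa_{j,\lambda}*(\varepsilon_jI_{\Pi_j})$ for some functions with $|\varepsilon_j|\le1$. The summands have disjoint spectra, so
$$
\|U\|_2^2\lesssim\sum_j|\Pi_j|\lesssim R\delta^{2-2d}.
$$
The $j$-th summand is at most $CW(\delta\lambda\operatorname{dist}(t,Y))\,W((|z+w_j\cdot t|-R)_+)$. If $|t|\le c_3/(2\delta)$, the first factor is negligible, because $\lambda\ge R/2$. Otherwise, vary only the coordinate of $w_j$ in which $t$ is largest. The numbers $z+w_j\cdot t$ then form a progression with step at least $c$, along which the second factor sums to $O(R)$. There are $O(\delta^{2-d})$ choices of the other coordinates. Thus $\|U\|_\infty\lesssim R\delta^{2-d}$.

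Hölder's inequality now gives $\|U\|_{p'}\lesssim R\delta^{2/p-d}$. Summing over the $O(\log L)$ values of $\lambda$ proves (15).

*Step 3: Choice of a direction and a line.* By Markov's inequality, there is a $j$ for which each of $\alpha_j$, $\alpha_j'$ and $n_j$ is at most four times its average. For this $j$ we have $\alpha_j\lesssim c_0\delta^{d-1}$ and $n_j\lesssim n\delta^{d-1}$. By (15) and Fubini's theorem, there is also a $y\in Y$ with
$$
\sum_{R/2\le\lambda\le L^{d+2}}\int_{-R}^R|E_{j,\lambda}(x(s))|\,ds\lesssim R^2\delta^{2/p-1}\delta^{d-1}. \tag{16}
$$
Take $c_0$ small. Then (13) and (14) give
$$
\Big|\int(f+E)\,u_{j,y}[\varphi_0]\Big|\ge\tfrac12c_2\delta^{d-1}. \tag{17}
$$

*Step 4: Exchange of frequencies.* By (17) and Lemma 3, the set $Z_{j,y}$ is nonempty. Let $\varphi_1$ and $\tau$ be given by Lemma 2 for this set, so that $\tau\lesssim Rn\delta^{d-1}$ and $\tau\le L^{d+1}$. Lemma 3, applied to $\varphi_0-\varphi_1$, allows us to replace $\varphi_0$ by $\varphi_1$ in (17) at negligible cost.

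The integral $\int f\,u_{j,y}[\varphi_1]$ is negligible. Indeed, since $y\in Y$, each $w$-integral in (11) is $O(W(c_3\zeta))$, while $\hat\varphi_1$ is bounded and supported in $|\zeta|\ge R$.

By (9),
$$
\int E\,u_{j,y}[\varphi_1]=\sum_\lambda\int E_{j,\lambda}(x(s))\,\varphi_1^{(k+1)}(s)\,ds .
$$
The terms with $\lambda<R/2$ vanish. Those with $\lambda>L^{d+2}$ have negligible sum by (10). In the others, the range $|s|>R$ is negligible. So (16) and (17) yield
$$
1\lesssim\tau^{k+1}R^2\delta^{2/p-1}\lesssim(Rn\delta^{d-1})^{k+1}R^2\delta^{2/p-1}.
$$
Therefore $n\gtrsim R^{-3}\delta^{-\beta_d}$, which is the assertion. $\square$

**Proof of Theorem 1.**

*Step 1: Upper bound.* The zero net has error $q^{-d/p}$. Almost everywhere,
$$
I_A(x)=2^{-d}\sum_v\pm\prod_l\operatorname{sgn}(x_l-v_l),
$$
where $v$ runs over the vertices of $A$. By (1), it suffices to approximate each $B(\lambda x)$ on $[-2,2]^d$ within $CR^2n^{-\gamma_d}$, using $CR^dn$ neurons. Replacing $n$ by $n/(\log n)^C$ then gives the bound.

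After a permutation of the coordinates, this is the problem of approximating $B$ in the normalized $L^p$ norm on the box with $L_l=2\lambda_l$. If $V>n^{d/\beta_d}$, the zero net has error $O(V^{-1/p})=O(n^{-\gamma_d})$.

Otherwise $1\le V/L\le V^{1-1/d}\le n$, and we take $K=4nL/V$ in Proposition 1. The net has $O(R^dn)$ neurons. Since $L\ge V^{1/d}$, its error is at most a constant times
$$
R^2n^{-k-1}V^{k+1-1/p}L^{2/p-2-k}\le R^2n^{-k-1}V^{(k+1)\beta_d/d-1/p}.
$$
The last exponent equals $k(1-1/d)+(1-1/p)(1-2/d)\ge0$. Inserting $V\le n^{d/\beta_d}$ gives $R^2n^{-\gamma_d}$.

*Step 2: Lower bound.* Fix an invertible matrix $T$ with $\|T\|\le\frac12$ such that $T^{-\top}(w,1)$ has positive entries for $|w|\le2$. Let $v_0$ be the lowest vertex of $A$, and substitute $x=v_0+Tx'/L$. The ball $\mathbb B_L$ is mapped into $\Omega$.

The function $I_A$ becomes $\sum_vf_v(x'-x_v)$, where
$$
f_v(x')=\pm\prod_l\sigma_0((Tx')_l),\qquad x_v=LT^{-1}(v-v_0).
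$$
The corresponding $h_v(w)$ are nonzero multiples of $\prod_l(T^{-\top}(w,1))_l^{-1}$. For $v\ne v_0$ and $|w|\le1$ we have $(w,1)\cdot x_v\ge cL/q$. So this is a corner function once $L\ge Cq$.

Take $L=C_0\max\{q,n^{1/\beta_d}(\log n)^{C_0}\}$ with $C_0$ large. By Lemma 4, every $N\in\mathcal S_n$ has error greater than $c_0$ on $\mathbb B_L$. Scaling back gives $\mathcal E_n(I_A)_p\gtrsim L^{-d/p}$. $\square$

**Proof of Theorem 2.** Put $H(V)=\min\{V,q^dV^{1-1/d}\}$ and $V_*=\max\{n,(n/q^d)^{d/(d-1)}\}$. Then $H(V_*)=n$, and the asserted rate is $(q^d/V_*)^{1/2}$.

*Step 1: Size of the dyadic blocks.* Extend $f\in\mathcal H_q$ by zero. Almost everywhere, $f=\sum_vc_v\prod_l\operatorname{sgn}(x_l-v_l)$, summed over the $(2q+1)^d$ grid vertices, with $|c_v|\le1$. Put $f_\lambda=\sum_vc_vB(\lambda(x-v))$. By (1), $f$ differs from $\sum_{\lambda\in\mathcal D}f_\lambda$ by $O(n^{-2})$ in $L^2(\Omega)$. Moreover, $\hat f_\lambda=\hat f\prod_l\eta(\xi_l/\lambda_l)$.

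Now $|\hat f|$ is $\prod_l|\sin(\pi\xi_l/q)/(\pi\xi_l)|$ times the modulus of a trigonometric polynomial of period $q$. The squared $L^2$ norm of this polynomial on a period cube is $O(q^{2d})$. The support of $\hat f_\lambda$ meets $O(\prod_l\max(1,\lambda_l/q))$ period cubes. With $V=\prod_l\max(1,\lambda_l)$, we obtain
$$
\|f_\lambda\|_2^2\lesssim\prod_l\frac q{\max(q,\lambda_l)}\le\frac{q^d}V .
$$

*Step 2: Upper bound.* Discard the blocks with $V>V_*$. For each other block, rescale by $\lambda$, permute the coordinates, and apply (4) with $K=4n/H(V)$. This uses $O(R^dn)$ neurons. Since $H(V)/\sqrt V$ is nondecreasing, the error is at most a constant times
$$
R\,(q^d/V)^{1/2}H(V)/n\le R\,(q^d/V_*)^{1/2}.
$$
Summing over $\lambda$ and adjusting $n$ by a logarithmic factor gives the upper bound. If the adjusted $n$ falls below $q^d$, the zero net suffices.

*Step 3: A random local average.* Let $L=C_0V_*^{1/d}(\log n)^{C_0}$, so that $L\ge C_0q$. Substitute $x=Tx'/L$, with $T$ as above, and return to $R=(\log L)^3$ and $\delta=R/L$. At least $c(q/R)^d$ cells have their lowest vertex in $\mathbb B_{c_1/\delta}$. Let $f=\sum_A\varepsilon_AI_A$, summed over these cells with independent random signs, and put
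$$
X_j(s)=\int f\,u_{j,0}[\varphi_0(\cdot-s)],\qquad|s|\le L/10 .
$$
Each $I_A$ is the translate of a corner function by its lowest vertex $(t_A,z_A)$. By (13) with $y=-t_A$, the coefficient of $\varepsilon_A$ in $X_j(s)$ has modulus at least $c_2\delta^{d-1}$ when $|s-z_A-w_j\cdot t_A|\le c_1$. Therefore
$$
\mathbf E\sum_j\int|X_j|^2\gtrsim\delta^{d-1}(q/R)^d. \tag{18}
$$
Khintchine's inequality, (12) and the Cauchy–Schwarz inequality give
$$
\mathbf E|X_j(s)|^4\lesssim\delta^{3(d-1)}\int m_j(w)\Big(\sum_vW(z_v+w\cdot t_v-s)\Big)^2dw,
$$
where $x_v=(t_v,z_v)$ runs over the rescaled grid vertices. These are $O(q^d)$ points of a lattice with spacing comparable to $L/q$. Since $\int_{|w|\le1}W(z+w\cdot t)\,dw\lesssim(1+|(t,z)|)^{-1}$, it follows that
$$
\mathbf E\sum_j\int|X_j|^4\lesssim\delta^{3(d-1)}\sum_{v,v'}\frac1{1+|x_v-x_{v'}|}\lesssim\frac{\delta^{3(d-1)}q^{2d}}{\min(q^d,L)} . \tag{19}
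$$

*Step 4: Lower bound.* For each choice of signs, let $N\in\mathcal S_n$ be any net that approximates $f$ at least as well as the zero net, and put $E=\chi(N-f)$. Call a pair $(j,s)$ occupied if $\operatorname{dist}(s,Z_{j,0})\le R$. The occupied pairs have total measure at most $2nR$.

For the other pairs, Lemma 3 with $\tau=1$ shows that $X_j(s)$ differs negligibly from $-\int E\,u_{j,0}[\varphi_0(\cdot-s)]$. Plancherel's theorem in $s$ and the Cauchy–Schwarz inequality in $w$ give
$$
\sum_j\int\Big|\int E\,u_{j,0}[\varphi_0(\cdot-s)]\Big|^2ds\lesssim\delta^{d-1}\|E\|_2^2 .
$$
On the occupied pairs, use the Cauchy–Schwarz inequality and (19). Comparing with (18), we find
$$
(q/R)^d\lesssim\mathbf E\|E\|_2^2+q^d\Big(\frac{nR^d}{L^{d-1}\min(q^d,L)}\Big)^{1/2}.
$$
The denominator is $H(L^d)\ge C_0n(\log n)^{C_0}$, so the last term is absorbed when $C_0$ is large. Thus $\mathbf E\|E\|_2^2\gtrsim(q/R)^d$. Scaling back, some choice of signs has $\mathcal E_n(f)_2^2\gtrsim q^d/(RL)^d$, as required. $\square$

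**Proof of Theorem 3.**

*Step 1: Normal form.* Consider a product $\prod_{l=1}^i\sigma_0(\ell_l)$ with nonconstant affine functions $\ell_l$. Call it proper if $\ell=(\ell_1,\dots,\ell_i)$ maps $\mathbb R^d$ onto $\mathbb R^i$ and vanishes somewhere in $\Omega$.

If the product is not proper, then $0$ is not an interior point of the convex set $\ell(\Omega)$. So $\sum_lc_l\ell_l\ge0$ on $\Omega$ for some $c\ne0$, and
$$
\prod_{c_l>0}(1-\sigma_0(\ell_l))\prod_{c_l\le0}\sigma_0(\ell_l)=0\quad\text{a.e. on }\Omega .
$$
Expanding this identity expresses the product through shorter ones. Hence $f$ is a combination of proper products with at most $r$ factors, and $r\le d$.

*Step 2: Upper bound.* On a bounded set, the indicator of an orthant in $\mathbb R^i$ is a rescaled copy of the indicator of a cube near a vertex. Theorem 1 in dimension $i\ge2$ therefore gives the exponent $\gamma_i\ge\gamma_r$ for a proper product with $i$ factors. A single factor is an $L^p$ limit of $k$-th difference quotients of $\sigma_k/k!$, so it costs only $k+1$ neurons.

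*Step 3: A nondegenerate corner.* Group the products with $r$ factors according to the flat $F=\ell^{-1}(0)$. The group of $F$ has the form $g\circ\pi$, where $\pi$ is an affine map onto $\mathbb R^r$ vanishing on $F$, and $g$ is a combination of indicators of simplicial cones.

Replacing a factor $\sigma_0(\ell_l)$ by $-\sigma_0(-\ell_l)$ reverses one edge of a cone and changes only the shorter products. We may thus assume that one linear functional is positive on all edges of all the cones in $g$. The Laplace transform of $g$ then converges on an open set. There it equals a rational function $h$, homogeneous of degree $-r$, and $\hat g(\xi)=h(2\pi i\xi)$ off finitely many hyperplanes.

If $h\equiv0$, then $g=0$ almost everywhere. Since $r$ is minimal, some flat $F$ has $h\not\equiv0$.

*Step 4: Lower bound.* Choose $x^*\in F\cap\Omega$ so that every hyperplane of the representation that passes through $x^*$ contains $F$. Near $x^*$ we have $f=f_0\circ\pi$, where $f_0-g$ is a combination of products of fewer than $r$ Heaviside functions of linear forms. Each such product is constant along some direction, so its Fourier transform is supported in a hyperplane.

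Thus $f_0$ is homogeneous of degree zero, and $\hat f_0$ is rational and free of zeros and poles on some open double cone. After a linear change of variables, $f_0$ is a corner function on $\mathbb R^r$ with a single term.

Let $N\in\mathcal S_n$. By Fubini's theorem, its restriction to some $r$-dimensional slice transversal to $F$ approximates $f_0$ on a fixed ball within $C\|f-N\|_{L^p(\Omega)}$. This restriction is again a net with $n$ neurons. Dilate the ball to radius $L=C_0n^{1/\beta_r}(\log n)^{C_0}$ and apply Lemma 4 in dimension $r$. This gives
$$
\|f-N\|_{L^p(\Omega)}\gtrsim L^{-r/p}\gtrsim n^{-\gamma_r}(\log n)^{-C}. \qquad\square
$$
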